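# Dyadic ordered logit when no cutoff is informative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muris, Pakel and Zhang (2025) estimate an ordered logit model for directed networks with category-specific fixed effects by binarizing the outcome and pooling the cutoffs. Their consistency theorem requires enough information in this pool. We determine how far that requirement can be relaxed, for a bounded scalar regressor and a fixed number of at least three categories. The order of the thresholds implies moment inequalities that mix cutoffs and contain no fixed effects. Using them, we construct designs with diverging fixed effects in which every binarized network is uninformative, yet a confidence interval that is valid for all fixed effects shrinks at the parametric rate up to logarithms. We prove matching lower bounds. Consider designs on $N$ nodes whose binarized networks have total information at most $e^{-L}$, with $L\ge36\log N$. The smallest expected length over these designs has exact order $\min\{L^{3/2}/N,N^{-1/2}\}$ if each node's effects are nondecreasing in the category, and $\min\{L/N^{2/3},1\}$ if they rise by at least one per category.

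## 1 Introduction

Ties in a network are often graded, as with ratings of friendship or degrees of alliance. Muris, Pakel and Zhang (2025), henceforth MPZ, model such data by an ordered logit in which every sender and receiver has its own effect at every threshold. Each cutoff produces a binary network, and comparisons within tetrads remove the effects from that network. MPZ show that a tetrad removes them only when its four dyads share a cutoff. Their equally weighted estimator (ETLE) is consistent when every cutoff is sufficiently informative, and their pooled estimator (PTLE) when the cutoffs are so in total.

This paper asks what can be learned when even the total is negligible. The binary networks share a slope, and their thresholds must be ordered. The order looks like a mere coherency condition, but it can supply almost all of the information about the slope.

Our first contribution is a family of moment inequalities. Two paths from a sender to a receiver, read at different cutoffs, measure two thresholds of the same dyad. The difference between these thresholds has a known sign, whether or not the dyad's own outcome is informative. We turn these inequalities into a confidence interval with finite-sample coverage for arbitrary fixed effects.

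Our second and main contribution is the exact limit of what any procedure can achieve. Take a bounded scalar regressor and a fixed number $M\ge2$ of cutoffs. Consider designs in which the binarized networks have total Fisher information at most $e^{-L}$, where $L\ge36\log N$, and each node's effects rise by at least $\gamma\in[0,1]$ per cutoff. The smallest expected length of a valid interval, over all such designs, has order

$$
R_N(L,\gamma)=\min\{\rho,N^{-1/2}\}+\min\{\gamma,\gamma^{1/3}\rho^{2/3}\},\qquad \rho=\frac{L^{3/2}}{N}. \tag{1}
$$

The leading cases are as follows.

| | $L=36\log N$ | any $L\ge 36\log N$ |
|---|---|---|
| $\gamma=0$ | $(\log N)^{3/2}/N$ | $\min\{L^{3/2}/N,\ N^{-1/2}\}$ |
| $\gamma=1$ | $(\log N)/N^{2/3}$ | $\min\{L/N^{2/3},\ 1\}$ |

For comparison, the parametric rate in a dense network is $1/N$. In the designs that attain (1), the ETLE and PTLE criteria are constant in the slope with probability approaching one.

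Third, we show where the gain stops. If $\gamma>0$ is fixed and the total information $J$ is at least $N^{4/3}$, no valid interval has expected length of smaller order than $J^{-1/2}$.

The closest work is MPZ, which builds on Charbonneau (2017), Graham (2017) and Jochmans (2018). Szini (2026) develops joint inference across thresholds, assuming that each is informative. Conditioning across cutoffs is known to work when the variation of the effects across categories is restricted (Muris, 2017; MPZ, Section 7). The cancellation of effects along paths is the usual conditional logit argument; see Dano, Honoré and Weidner (2025). Feng et al. (2026) use cycle counts to obtain minimax rates in a binary network model. Gao and Wang (2024) and Khan and Tamer (2026) derive inequalities across categories or quantiles in panels. Sign and shape restrictions are known to sharpen inference elsewhere (Chetverikov and Wilhelm, 2017; Ketz and McCloskey, 2021). Our criterion, expected length at one parameter subject to coverage at all, follows Pratt (1961) and Low (1997). We know of no earlier result in this model that recovers the slope when all cutoffs are uninformative.

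Section 2 sets out the model, and Section 3 derives the inequalities. Section 4 constructs the interval and the designs. Section 5 gives the lower bounds. Proofs are in the appendix.

## 2 Model

There are $N$ nodes. For each ordered pair $i\ne j$, called a dyad, we observe an outcome $Y_{ij}\in\{0,\dots,M\}$ and a regressor $X_{ij}$. We condition throughout on the *design* $(\mathbf X,\mathbf F)$, where $\mathbf F$ collects the sender effects $\lambda_{im}$ and the receiver effects $\delta_{jm}$. The design may change with $N$. Write $D_{ij}(m)=\mathbf 1\{Y_{ij}\ge m\}$ and $\Lambda(z)=e^z/(1+e^z)$.

**Assumption 1.** The outcomes are independent across dyads, with

$$
P(D_{ij}(m)=1)=\Lambda(X_{ij}\beta-\lambda^*_{ijm}),\qquad \lambda^*_{ijm}=\lambda_{im}+\delta_{jm}.
$$

The thresholds are ordered: the *gaps* $g_{ijm}=\lambda^*_{ij,m+1}-\lambda^*_{ijm}$ are nonnegative for all $i\ne j$ and $m<M$.

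This is the main model of MPZ.

**Assumption 2.** The number of cutoffs $M\ge2$ is fixed. The regressor is scalar, with $|X_{ij}|\le1$. The true slope $\beta_0$ is interior to a compact interval $B$.

Fix $\alpha\in(0,1/4]$. Given $\mathbf X$, an interval $I(\mathbf Y)\subseteq B$ is *valid* if $P_{\beta,\mathbf F}(\beta\in I)\ge1-\alpha$ for every $\beta\in B$ and every $\mathbf F$ with ordered thresholds. We write $E|I|$ for its expected length under the true parameters.

A design is *$\gamma$-separated* if $\lambda_{i,m+1}-\lambda_{im}\ge\gamma$ and $\delta_{i,m+1}-\delta_{im}\ge\gamma$ for all $i$ and $m<M$. The case $\gamma=0$ asks only that each node's own effects be ordered.

To measure what the cutoffs contain, let $w_{ijm}=\Lambda'(X_{ij}\beta_0-\lambda^*_{ijm})$ and

$$
J=\sum_{m=1}^M\ \min_{a,b\in\mathbb R^N}\ \sum_{i\ne j}w_{ijm}(X_{ij}-a_i-b_j)^2. \tag{2}
$$

The $m$th term is the Fisher information for $\beta$ in the whole binary network $D(m)$, after projecting out its fixed effects. It is not limited to tetrads.

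Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(M,B,\beta_0,\alpha)$ and may change between occurrences. "Large $N$" means that $N$ exceeds such a constant.

## 3 Identification

Each node has two *roles*, sender and receiver. At cutoff $m$, give sender $i$ the *position* $z_{im}=\lambda_{im}$ and receiver $j$ the position $z_{jm}=-\delta_{jm}$. We reserve $i$ for senders and $j$ for receivers, and use $v$ for either. Then $\lambda^*_{ijm}=z_{im}-z_{jm}$. Writing $d_{ijm}=|z_{im}-z_{jm}|$, we have

$$
c\,e^{-d_{ijm}}\le w_{ijm}\le C e^{-d_{ijm}}. \tag{3}
$$

A *path* $\pi$ is a sequence of distinct roles in which consecutive roles form a dyad. Its covariate sum $x(\pi)$ adds $X_{ij}$ for each step $i\to j$ and $-X_{ij}$ for each step $j\to i$. The path is *forward* at cutoff $m$ if $D_{ij}(m)=1$ on all steps $i\to j$ and $D_{ij}(m)=0$ on all steps $j\to i$. It is *backward* if all these values are reversed. For a path from $v$ to $v'$, multiplying the odds of the steps gives

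$$
\log\frac{P(\pi\text{ is forward at }m)}{P(\pi\text{ is backward at }m)}=x(\pi)\beta+z_{v'm}-z_{vm}. \tag{4}
$$

Take two paths $\pi,\pi'$ from sender $i$ to receiver $j\neq i$ that share no dyad. Read $\pi$ at cutoff $m$ and $\pi'$ at cutoff $m'\ge m$. Let $Z=1$ if $\pi$ is forward and $\pi'$ is backward, $Z=-1$ in the reverse case, and $Z=0$ otherwise.

**Theorem 1 (Mixed cutoffs).** *Under Assumption 1, with $r=x(\pi)-x(\pi')$,*

$$
P(Z=1\mid Z\ne0)=\Lambda(r\beta+\lambda^*_{ijm'}-\lambda^*_{ijm})\ \ge\ \Lambda(r\beta).
$$

*Proof.* See Appendix A.1.

With paths of lengths one and three and $m=m'$, this is the tetrad identity of MPZ. In their terms, the tetrad is informative when $Z\neq0$, and $r$ is its differenced covariate. With two longer paths, the outcome $Y_{ij}$ is not used at all. The inequality therefore keeps its force when $i$ and $j$ are so far apart that $Y_{ij}$ is almost deterministic.

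## 4 Inference

### 4.1 A finite-sample interval

A long path is rarely forward or backward, so we split it into short pieces and add their log-odds.

A *bundle* consists of $n$ three-step paths that share no dyad and have the same start, end, cutoff and covariate sum. By (4), they have a common log-odds $\theta$. Let $A^+$ and $A^-$ count the forward and the backward paths.

A *circuit* consists of $\nu$ bundles, with no dyad used twice, such that for all parameter values

$$
\Theta:=\sum_{p=1}^\nu\theta_p=\kappa\beta+G,
$$

where $\kappa$ is known and $G$ is a sum of gaps. Thus $\kappa\beta\le\Theta$. Circuits are chosen without using $\mathbf Y$.

Adding many empirical log-odds would accumulate their biases. Instead, put $s=\sqrt{n/\nu}$ and define

$$
f(a,b)=\frac{a!\,b!}{\Gamma(a+1-s)\,\Gamma(b+1+s)}\quad\text{if }a>s,\qquad f(a,b)=0\quad\text{otherwise}.
$$

Let $\overline\Theta=-s^{-1}\sum_p\log f(A_p^-,A_p^+)$, which may equal $+\infty$. Given two circuits with the same $(n,\nu)$ and with $\kappa_+>0>\kappa_-$, set

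$$
I=\left\{b\in B:\ \kappa_\pm b\le\overline\Theta_\pm+s^{-1}\log(2/\alpha)\ \text{ for both signs}\right\}. \tag{5}
$$

**Theorem 2 (Coverage and length).** *Under Assumptions 1 and 2, the interval (5) is valid. Suppose that, at the true parameters, each path is forward with probability at least $c_0>0$ and backward with probability at least $c_0$. Then, with constants that also depend on $c_0$,*

$$
E|I|\le\sum_\pm\frac{G_\pm+C\sqrt{\nu/n}}{|\kappa_\pm|}+C\nu e^{-cn}. \tag{6}
$$

*Proof.* See Appendix A.1.

### 4.2 Two designs

Let $h=\lceil3L\rceil$. In both designs, some roles receive a *location* $t(v)$ and are *active* at cutoff 1, at cutoff 2, or at both. No role is active at a later cutoff. With $\bar t=h+2\max_v|t(v)|$, define base positions as follows.

- An active role has base position $t(v)$.
- An inactive sender has base position $-\bar t$ at cutoff 1 and $\bar t$ at later cutoffs.
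- An inactive receiver has base position $\bar t$ at cutoff 1 and $-\bar t$ at later cutoffs.

To obtain $z_{vm}$, add $m\gamma$ for senders and subtract $m\gamma$ for receivers. The resulting design is $\gamma$-separated.

**The chain design.** Let $Q$ be the smallest odd multiple of three that is at least $\max\{h,(\gamma N)^{2/3}\}$, and let $n=\lfloor N/(4Q)\rfloor$. For $m=1,2$, chain $m$ has a group of $n$ roles at each integer location in $[-Q,Q]$. These are senders at even locations and receivers at odd ones, and they are active at cutoff $m$. The chains share their groups at $-Q$, $0$ and $Q$. Otherwise all groups use different nodes. Set

$$
X_{ij}=\operatorname{sign}\big(\lfloor t(j)/h\rfloor-\lfloor t(i)/h\rfloor\big)
$$

if both roles belong to chain 1, and $X_{ij}=0$ otherwise.

Index each group by the integers modulo $n$. Any four consecutive groups carry $n$ bundles. Bundle $k$ consists of the paths that visit their members $k,\ l,\ k+l,\ k$, as $l$ varies. No dyad is used twice.

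Using such blocks, go from location $0$ to $Q$ along chain 1 at cutoff 1, and return along chain 2 at cutoff 2. The intermediate positions cancel. This leaves

$$
\Theta_+=n\lfloor Q/h\rfloor\beta+\sum_k g_{i_kj_k1},
$$

where $i_k$ and $j_k$ are the $k$th roles at $0$ and $Q$. Going to $-Q$ gives a second circuit, with $\kappa_-=n\lfloor-Q/h\rfloor$.

**The hub design.** This design uses the absence of self-links. Let $n=\lfloor N/20\rfloor$. There are four clusters $a=1,\dots,4$ on disjoint sets of nodes, and cluster $a$ has location $ah$. It contains a hub node $o_a$, both of whose roles are active at cutoffs 1 and 2. For each $m=1,2$, it also contains $n$ receivers $j^m_{al}$ and $n$ senders $i^m_{al}$, all on different nodes and active only at cutoff $m$. Let $(x_1,\dots,x_4)=(1,1,-1,-1)$. The regressor equals $x_a$ on the dyads $(o_a,j^1_{al})$ and zero elsewhere.

The paths $o_a\to j^m_{al}\to i^m_{al}\to o_a$ form a bundle from the hub's sender role to its receiver role. Use this bundle for $m=1$ and its reversal for $m=2$. The two log-odds sum to

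$$
x_a\beta+(\lambda_{o_a2}-\lambda_{o_a1})+(\delta_{o_a2}-\delta_{o_a1}).
$$

Clusters 1 and 2 therefore form a circuit with $\Theta_+=2\beta+g_{o_1o_21}+g_{o_2o_11}$. Clusters 3 and 4 form one with $\kappa_-=-2$.

**Theorem 3 (Attainment).** *Let Assumptions 1 and 2 hold, and let $N$ be large, $L\ge36\log N$ and $\gamma\in[0,1]$. Use the hub design if $\rho\ge\max\{\gamma,N^{-1/2}\}$, and the chain design otherwise. Then:*

1. *$J\le e^{-L}$.*
2. *With probability at least $1-e^{-L}$, every informative tetrad at every cutoff has differenced covariate zero. On this event, the tetrad log-likelihoods that define ETLE and PTLE are constant in $\beta$.*
3. *For each $m$, every valid interval that uses the outcomes only through $D(m)$ has expected length at least $(1-\alpha-e^{-L})|B|$.*
4. *The valid interval (5) satisfies $E|I|\le C\,R_N(L,\gamma)$.*

*Proof.* See Appendix A.2.

The exponents come from a trade-off along the chain. The coefficient on $\beta$ grows like $Q/L$, the gap contributes a bias of order $\gamma$, and the noise has order $Q^{3/2}/N$. The length is thus of order $(L/Q)(\gamma+Q^{3/2}/N)$, which we minimize over $Q\ge h$.

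Neither the designs nor the interval depend on $\beta_0$. For $\gamma=0$ and $L=36\log N$, all fixed effects are $O(\log N)$, as in the sparsest simulations of MPZ.

The designs are extremal examples, and they violate the identification assumptions of MPZ. The interval is short because its circuits match the groups, although its coverage does not depend on that match. It also relies on the additive thresholds being ordered at dyads whose outcomes barely vary.

## 5 Lower bounds

### 5.1 Uninformative cutoffs

No other design or procedure improves on Theorem 3 by more than a constant factor.

**Theorem 4 (Optimality).** *Let Assumptions 1 and 2 hold, and let $N$ be large, $L\ge36\log N$ and $\gamma\in[0,1]$. In every $\gamma$-separated design with $J\le e^{-L}$, every valid interval satisfies*

$$
E|I|\ge c\,R_N(L,\gamma).
$$

*Proof.* See Appendix A.3.

For $\gamma=0$, Theorem 3 shows that no positive lower bound on $J$ is necessary for valid intervals to shrink. For fixed $\gamma>0$, the two theorems give a threshold. Designs with $J\le e^{-L_N}$ and shrinking valid intervals exist if and only if $L_N=o(N^{2/3})$.

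### 5.2 Informative cutoffs

The next bound places no restriction on $J$.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and fix $\gamma\in(0,1]$. In every $\gamma$-separated design, every valid interval satisfies*

$$
E|I|\ge c_\gamma\min\{J^{-1/2},N^{-2/3}\},
$$

*where $c_\gamma>0$ may also depend on $\gamma$.*

*Proof.* See Appendix A.3.

With separated thresholds and $J\ge N^{4/3}$, the information bound of the binarized networks therefore applies, up to a constant, to the full ordered data. By Theorem 3, the term $N^{-2/3}$ cannot be replaced by a larger power of $N$.

## A Proofs

### A.1 Identification and coverage

**Proof of Theorem 1.** The paths share no dyad, so their outcomes are independent. By (4), the log-odds of $Z=1$ against $Z=-1$ equal $(x(\pi)\beta-\lambda^*_{ijm})-(x(\pi')\beta-\lambda^*_{ijm'})$. The inequality follows from the order of the thresholds. ∎

**Proof of Theorem 2.** Given $A^++A^-=T$, the count $A^+$ is binomial with $T$ trials and success probability $y=\Lambda(\theta)$. Let $\mathsf I_y(a,b)$ be the Beta$(a,b)$ distribution function at $y$. For $a,b>0$, differentiation in $y$ verifies the classical recurrence

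$$
\mathsf I_y(a,b+1)-\mathsf I_y(a+1,b)=\frac{\Gamma(a+b+1)}{\Gamma(a+1)\Gamma(b+1)}\,y^a(1-y)^b.
$$

It gives

$$
E[f(A^+,A^-)\mid T]=e^{s\theta}\sum_{s<k\le T}\big[\mathsf I_y(k-s,T-k+s+1)-\mathsf I_y(k-s+1,T-k+s)\big]\le e^{s\theta},
$$

because the sum telescopes. By symmetry, $Ef(A^-,A^+)\le e^{-s\theta}$.

Define $\underline\Theta=s^{-1}\sum_p\log f(A_p^+,A_p^-)$. The bundles of a circuit are independent, so

$$
Ee^{s(\Theta-\overline\Theta)}\le1,\qquad Ee^{s(\underline\Theta-\Theta)}\le1. \tag{7}
$$

This step is the standard multiplication of e-values (Vovk and Wang, 2021). By Markov's inequality, $\Theta\le\overline\Theta+s^{-1}\log(2/\alpha)$ with probability at least $1-\alpha/2$. Since $\kappa\beta\le\Theta$ for both circuits, (5) is valid.

For (6), we may assume $c_0n/2\ge2\sqrt n$, since otherwise the last term of (6) exceeds $|B|$ for suitable $C$. By Chernoff's bound, all counts are at least $c_0n/2\ge2s$ outside an event of probability $4\nu e^{-c_0n/8}$. For $a,b\ge2s$, the product formula for $\Gamma$ yields

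$$
f(a,b)f(b,a)=\prod_{k>a}\Big(1-\frac{s^2}{k^2}\Big)\prod_{k>b}\Big(1-\frac{s^2}{k^2}\Big)\ge\exp\Big(-\frac{2s^2}a-\frac{2s^2}b\Big).
$$

Outside that event, therefore, $\overline\Theta-\underline\Theta\le Cs\nu/n=C/s$. Every $b\in I$ then satisfies, for both circuits,

$$
\kappa(b-\beta_0)\le G+(\underline\Theta-\Theta)_++C/s.
$$

By (7), $E(\underline\Theta-\Theta)_+\le1/s$. This proves (6). ∎

### A.2 Attainment

**Proof of Theorem 3.** Let $d^0_{ijm}$ be the distance between base positions. It differs from $d_{ijm}$ by at most $2M$. We first show that for each $m$ there is a function $\phi_m$ on roles with

$$
|\phi_m(i)-\phi_m(j)-X_{ij}|\le\frac{3d^0_{ijm}}h\,\mathbf 1\{d^0_{ijm}\ge h\}. \tag{8}
$$

Any dyad with an inactive role has $d^0_{ijm}\ge h+\max_v|t(v)|$.

For $m\ge2$, take $\phi_m=0$. A dyad with $X_{ij}\ne0$ either has an inactive role or joins two shared groups of the chains. In both cases $d^0_{ijm}\ge h$.

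For $m=1$ in the chain design, take $\phi_1(v)=-\lfloor t(v)/h\rfloor$ on active roles and zero elsewhere. If $d^0_{ij1}<h$, both roles are active and their floors differ by at most one, so the residual vanishes. Otherwise it is at most $d^0_{ij1}/h+2$.

For $m=1$ in the hub design, let $\phi_1$ equal $x_a$ at the sender role of $o_a$ and zero elsewhere. The residual vanishes on the active dyads within a cluster, because $(o_a,o_a)$ is not a dyad. It is at most one elsewhere. This proves (8).

*Part 1.* By (3) and (8), $J\le CN^2e^{-h}\le e^{-L}$.

*Part 2.* Tetrad differencing annihilates $\phi_m(i)-\phi_m(j)$. By (8), a tetrad with $r\ne0$ therefore contains a dyad with $d^0_{ijm}\ge h$. One of the two informative patterns requires the unlikely value at this dyad, and so has probability at most $Ce^{-h}$. The ratio of the two pattern probabilities is $e^{\pm r\beta_0}$, which is bounded. A union bound over tetrads and cutoffs gives $CN^4e^{-h}\le e^{-L}$.

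*Part 3.* Fix $m$ and $b\in B$. Use slope $b$ and the positions $z_{vm}+(b-\beta_0)\phi_m(v)$ at every cutoff. These thresholds are ordered.

By (8), the law of $D_{ij}(m)$ is unchanged when $d^0_{ijm}<h$. Otherwise its index changes by at most $d^0_{ijm}/2$ for large $N$, so its success probability changes by at most $Ce^{-h/2}$. The two laws of $D(m)$ are thus within $CN^2e^{-h/2}\le e^{-L}$ in total variation. Under the truth, a valid interval based on $D(m)$ contains $b$ with probability at least $1-\alpha-e^{-L}$. Integrate over $b\in B$.

*Part 4.* Every step in the circuits has $d_{ijm}\le1+2M$, so (6) applies with $c_0$ constant. In the hub design, $\nu=4$, $|\kappa_\pm|=2$ and $G_\pm=4\gamma$. Hence $E|I|\le C(\gamma+N^{-1/2})$. This equals $CR_N(L,\gamma)$ when $\rho\ge\max\{\gamma,N^{-1/2}\}$.

In the remaining case $\rho<1$, so $Q\le CN^{2/3}$ and $n\ge cN^{1/3}$. The chain design has $\nu=2nQ/3$, $|\kappa_\pm|\ge nQ/(2h)$ and $G_\pm=2\gamma n$. The last term of (6) is at most $C/N$. Since $\gamma\le Q^{3/2}/N$,

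$$
E|I|\le\frac{CL}Q\Big(\gamma+\frac{Q^{3/2}}N\Big)\le\frac{CLQ^{1/2}}N\le C(\rho+\gamma^{1/3}\rho^{2/3}).
$$

If $\rho\le\gamma$, then $\rho\le\gamma^{1/3}\rho^{2/3}\le R_N$. If $\gamma<\rho<N^{-1/2}$, then $\gamma^{1/3}\rho^{2/3}\le\rho\le R_N$. ∎

### A.3 Lower bounds

We compare the truth with the slope $\beta_0+\Delta$ and the positions $z_{vm}+\Delta u_{vm}$. Define

$$
\epsilon_{ijm}=u_{im}-u_{jm}-X_{ij},\qquad
q_{ijm}=\epsilon_{ijm}^2+\frac{(\epsilon_{ij,m+1}-\epsilon_{ijm})^2}{g_{ijm}}.
$$

The second term of $q_{ijm}$ is included only when $m<M$ and $g_{ijm}\le1$. We use $0/0=0$ and $a/0=\infty$ for $a>0$.

**Lemma 1.** *There is a constant $c_1>0$ with the following property. Suppose that $\Delta>0$, $\beta_0+\Delta\in B$, the perturbed thresholds are ordered, all $|\Delta\epsilon_{ijm}|\le1$, and*

$$
S:=\sum_{m}\sum_{i\neq j}w_{ijm}\min\{1,\Delta^2q_{ijm}\}\le c_1.
$$

*Then every valid interval has $E|I|\ge\Delta/4$.*

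*Proof.* Fix a dyad and drop its indices. Put $t_m=\lambda^*_m-X\beta_0$, with $t_0=-\infty$, $t_{M+1}=\infty$ and $w_0=w_{M+1}=0$. The perturbation adds $y_m=\Delta\epsilon_m$ to $t_m$; set $y_0=y_{M+1}=0$. With $g=t_{m+1}-t_m$, category $m$ has probability

$$
p=\Lambda(t_{m+1})\Lambda(-t_m)(1-e^{-g})\ge(1-e^{-g})\max\{w_m,w_{m+1}\}.
$$

Let $p'$ be its perturbed probability. Since $|\Lambda''|\le\Lambda'$,

$$
|p'-p|\le C(w_m|y_m|+w_{m+1}|y_{m+1}|).
$$

The quantity $(\sqrt{p'}-\sqrt p)^2$ is at most $|p'-p|$, and at most $(p'-p)^2/p$. If $g>1$, it is therefore at most $C(w_my_m^2+w_{m+1}y_{m+1}^2)$. If $g\le1$, it is at most $Cw_m$. In the latter case, shifting both thresholds by $y_m$ and then correcting the upper one also gives

$$
|p'-p|\le Cw_m(g|y_m|+|y_{m+1}-y_m|).
$$

So the quantity is also at most $Cw_m\Delta^2q_m$.

Summing over categories and dyads bounds the squared Hellinger distance between the two laws of $\mathbf Y$ by $CS$. For small $c_1$, their total variation distance is at most $1/4$. Under the truth, a valid interval then contains both slopes with probability at least $1-2\alpha-1/4\ge1/4$. ∎

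**Proof of Theorem 4.** The regressor is almost additive among roles with nearby positions. We absorb the change of slope within windows on the line, and join the windows where few roles lie.

Let $\ell=2\lfloor L/24\rfloor$ and $\eta=N^{-2}$. Write the minimizing additive fit in (2) as $\phi_m(i)-\phi_m(j)$. By (3) and $J\le e^{-L}$,

$$
|\phi_m(i)-\phi_m(j)-X_{ij}|\le Ce^{-L/4}\le\eta\qquad\text{if }d_{ijm}\le6\ell. \tag{9}
$$

Call a triple $(i,j,m)$ *near* if $d_{ijm}\le\ell$. The other triples contribute at most $CN^2e^{-\ell}\le C/N$ to $S$.

**Step 1: a partition of unity.** For integers $t$ and $k$, let

$$
\mu(t)=\sum_{v,m}e^{-|t-z_{vm}|/2},\qquad \mu_k=\sum_{k\ell\le t<(k+1)\ell}\mu(t).
$$

Then $\sum_k\mu_k\le CN$. Let $E_k$ contain the $\ell/2$ integers in $[k\ell,(k+1)\ell)$ with the smallest values of $\mu$. On $E_k$ we have $\mu(t)\le2\mu_k/\ell$.

Let $\tau_k$ be the continuous function that rises from 0 to 1, with slope $2/\ell$ on the intervals $[t,t+1]$ for $t\in E_k$ and slope zero elsewhere. The functions $\chi_k=\tau_{k-1}-\tau_k$ are nonnegative and sum to one. Each $\chi_k$ vanishes outside $[(k-1)\ell,(k+1)\ell]$.

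Fix $K\ge1$. Call $k$ *heavy* if $\mu_k>K^{-1}\sum_l\mu_l$, and *light* otherwise. Fewer than $K$ indices are heavy.

Let $\xi_{ijm}=1$ if the segment between $z_{im}$ and $z_{jm}$, extended by one at each end, meets some $[t,t+1]$ with $t\in E_k$ and $k$ light. Let $\xi_{ijm}=0$ otherwise. For such a $t$, we have $|t-z_{im}|+|t-z_{jm}|\le d_{ijm}+4$. Hence (3) gives

$$
w_{ijm}(1+d_{ijm})^2\le Ce^{-|t-z_{im}|/2}e^{-|t-z_{jm}|/2}.
$$

Summing over triples,

$$
\sum_{i,j,m}w_{ijm}(1+d_{ijm})^2\xi_{ijm}\le C\sum_{k\text{ light}}\sum_{t\in E_k}\mu(t)^2\le\frac C\ell\sum_{k\text{ light}}\mu_k^2\le\frac{CN^2}{K\ell}. \tag{10}
$$

**Step 2: local perturbations.** View a set $T$ of roles as a graph whose edges are its dyads. Call $T$ *mixed* if it contains both a sender and a receiver. If $(i,j)$ is an edge, then every role in $T$ is adjacent to $i$ or $j$, except possibly the other roles of those two nodes. A mixed set with no edge consists of the two roles of one node.

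It follows that all components have diameter at most five. Moreover, a mixed set has a component $T^\circ$ that omits at most two roles, and hence at most one edge.

Let $V^k_m$ be the set of roles with $z_{vm}\in[(k-3)\ell,(k+3)\ell]$. For each $m$, a role belongs to at most seven of these sets. By (9), we can subtract a constant from $\phi_m$ on each component of $V^k_m$ to obtain a function $\phi^k_m$ with $|\phi^k_m|\le10$. It still satisfies (9) on every edge of $V^k_m$.

For each $k$, we define functions $u^k_m$ on $V^k_m$ recursively, in two versions. Start from $u^k_1=\phi^k_1$ and $\zeta_1=0$. Let $T=T^k_m=V^k_m\cap V^k_{m+1}$.

- If $T$ is not mixed, put $u^k_{m+1}=\phi^k_{m+1}+\zeta_{m+1}$, where $\zeta_{m+1}=\pm(10+\max|u^k_m|)$ and an empty maximum is zero. Take the plus sign exactly when $T$ has no receiver.
- If $T$ is mixed, choose $v_0\in T^\circ$ and put $\zeta_{m+1}=\zeta_m+\phi^k_m(v_0)-\phi^k_{m+1}(v_0)$. Set $u^k_{m+1}=u^k_m$ on $T$ in Version 1, and on $T^\circ$ in Version 2. On the rest of $V^k_{m+1}$, set $u^k_{m+1}=\phi^k_{m+1}+\zeta_{m+1}$.

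In the mixed case, $\phi^k_{m+1}-\phi^k_m$ changes by at most $2\eta$ across an edge of $T$. So $\phi^k_{m+1}+\zeta_{m+1}$ and $\phi^k_m+\zeta_m$ differ by at most $10\eta$ on $T^\circ$.

By induction, $|u^k_m|\le C$. Also $|u^k_m-\phi^k_m-\zeta_m|\le10m\eta$, except at a set of at most $2m$ roles in Version 1, which we call *distorted*. Thus

$$
|u^k_m(i)-u^k_m(j)-X_{ij}|\le C\eta \tag{11}
$$

on every edge of $V^k_m$ that has no distorted role. Extend $u^k_m$ by zero outside $V^k_m$.

**Step 3: joining the windows.** We use Version 1 only with $K=1$, so that it has no heavy index. Let $W^k_m=V^k_m\cap V^{k+1}_m$. If $k$ is heavy and $W^k_m$ is mixed, let $\vartheta^k_m$ be the value of $u^{k+1}_m-u^k_m$ at some role of $(W^k_m)^\circ$. Otherwise let $\vartheta^k_m=0$.

Put $\omega^k_m=u^{k+1}_m-u^k_m-\vartheta^k_m$. Then $|\omega^k_m|\le C$. For heavy $k$, (11) gives $|\omega^k_m|\le C\eta$ on $(W^k_m)^\circ$. Define

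$$
u_{vm}=\sum_k\chi_k(z_{vm})u^k_m(v)-\sum_k\vartheta^k_m\tau_k(z_{vm}).
$$

We have $|u_{vm}|\le CK$. Summation by parts gives

$$
\epsilon_{ijm}=\sum_k\chi_k(z_{im})\big[u^k_m(i)-u^k_m(j)-X_{ij}\big]+\sum_k\big[\tau_k(z_{im})-\tau_k(z_{jm})\big]\omega^k_m(j). \tag{12}
$$

Consider a near triple. If $k$ has a nonzero coefficient in the first sum, both roles lie in $V^k_m$. If it has a nonzero coefficient in the second, both lie in $W^k_m$. The absolute values of the coefficients in the second sum total at most $2d_{ijm}/\ell$. Those with light $k$ total at most $2d_{ijm}\xi_{ijm}/\ell$.

Suppose also that $g_{ijm}\le1$. By separation, the sender moves right and the receiver moves left between cutoffs $m$ and $m+1$, by amounts that sum to $g_{ijm}$. The four positions then lie in an interval of length $\ell+1\le2\ell$. Consequently:

(∗) If $k$ has a nonzero coefficient in the first sum of (12) at $m$ or at $m+1$, both roles lie in $T^k_m$. For the second sum, both lie in $T^k_m\cap T^{k+1}_m$. At each of the two roles, the values of the light $\tau_k$ change between these cutoffs by at most $2g_{ijm}\xi_{ijm}/\ell$ in total.

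**Step 4: the first term of $R_N$.** Use Version 1 with $K=1$. On $T^k_m$, the difference $u^k_{m+1}-u^k_m$ is nonnegative at senders and nonpositive at receivers.

We first check the order. Suppose a sender moves by $a=z_{i,m+1}-z_{im}\le1$. It lies in $T^k_m$ whenever $\chi_k$ is nonzero at either of its positions. Hence

$$
u_{i,m+1}-u_{im}\ge\sum_k\big[\chi_k(z_{i,m+1})-\chi_k(z_{im})\big]u^k_m(i)\ge-Ca.
$$

The bound $-Ca$ also holds for $a>1$, since $|u_{vm}|\le C$. The perturbed move is at least $a(1-C\Delta)$, which is nonnegative for $\Delta\le1/C$. Receivers are symmetric.

Next we bound $S$. At most $\sum_{k,m}2M|V^k_m|\le CN$ triples are edges of some $V^k_m$ with a distorted role. For these, $|\epsilon_{ijm}|\le C$. For the other near triples, (11) and (12) give

$$
|\epsilon_{ijm}|\le C\eta+Cd_{ijm}\xi_{ijm}/\ell. \tag{13}
$$

Now take any near triple with $g_{ijm}\le1$. The sets named in (∗) are mixed, so only the coefficients in (12) change between $m$ and $m+1$. Thus $|\epsilon_{ij,m+1}-\epsilon_{ijm}|\le Cg_{ijm}\xi_{ijm}/\ell$. Together with (10), these bounds yield

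$$
S\le\frac CN+C\Delta^2\Big(N+\frac{N^2}{\ell^3}\Big).
$$

Lemma 1 therefore applies with $\Delta=c_*\min\{\rho,N^{-1/2}\}$, for a small constant $c_*$.

**Step 5: the second term of $R_N$.** Let $\gamma>0$. Use Version 2 with

$$
K=\max\{1,(\gamma/\rho)^{2/3}\},\qquad \Delta=c_*\gamma/K=c_*\min\{\gamma,\gamma^{1/3}\rho^{2/3}\}.
$$

For small $c_*$, we have $|\Delta u_{vm}|\le\gamma/2$ and $|\Delta\epsilon_{ijm}|\le1$. Separation then ensures that the perturbed thresholds are ordered.

Call a dyad *exceptional* if it is an edge of some $T^k_m$ outside $(T^k_m)^\circ$, or of some $W^k_m$ outside $(W^k_m)^\circ$. Each nonempty $V^k_m$ accounts for at most two such dyads, so there are at most $CN$.

Take a near triple whose dyad is not exceptional. The first sum of (12) and the heavy terms of the second are $O(\eta)$, so (13) holds. If $g_{ijm}\le1$, then by (∗) these terms are also $O(\eta)$ at $m+1$, and $\omega^k_{m+1}(j)=\omega^k_m(j)$ for each light $k$ that contributes. Hence

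$$
|\epsilon_{ij,m+1}-\epsilon_{ijm}|\le C\eta+Cg_{ijm}\xi_{ijm}/\ell.
$$

For a near triple with an exceptional dyad, (11) and (12) bound $|\epsilon_{ijm}|$ by $C\eta+C(1+d_{ijm})/\ell$. The same bound holds for $|\epsilon_{ij,m+1}|$ if $g_{ijm}\le1$.

All gaps are at least $2\gamma$, and $w_{ijm}(1+d_{ijm})^2\le C$. Using (10),

$$
S\le\frac CN+C\Delta^2\Big(\frac{N^2\eta^2}\gamma+\frac{N^2}{K\ell^3}+\frac N{\gamma\ell^2}\Big)
\le\frac CN+Cc_*^2\Big(\frac{\gamma^2}{K^3\rho^2}+\frac\gamma{K^2\rho}\Big).
$$

Here we used $N/\ell^2\le C/\rho$. Both of the last two fractions are at most one, so Lemma 1 applies for small $c_*$.

The larger of the bounds from Steps 4 and 5 is at least $c\,R_N(L,\gamma)$. ∎

**Proof of Theorem 5.** Let $\phi_m$ be the minimizing fit in (2), with residuals $\epsilon^0_{ijm}=\phi_m(i)-\phi_m(j)-X_{ij}$. Put $K=N^{2/3}$.

For each $m$, call an interval $[t,t+1)$ with integer $t$ *crowded* if it contains $\phi_m(v)$ for more than $2N/K$ roles. There are fewer than $K$ crowded intervals. Let $\mathcal A_m$ be the union of $[t-2,t+3]$ over them, and set

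$$
u_{vm}=\int_0^{\phi_m(v)}\mathbf 1\{y\in\mathcal A_m\}\,dy.
$$

Then $|u_{vm}|\le5K$. There are three kinds of dyads.

- If $|\phi_m(i)-\phi_m(j)|>2$, then $|\epsilon^0_{ijm}|\ge1$, and so $|\epsilon_{ijm}|\le|\epsilon^0_{ijm}|+2\le3|\epsilon^0_{ijm}|$.
- If $|\phi_m(i)-\phi_m(j)|\le2$ and $\phi_m(j)$ lies in a crowded interval, then $\epsilon_{ijm}=\epsilon^0_{ijm}$.
- Each sender has at most $10N/K$ remaining dyads, and on these $|\epsilon_{ijm}|\le3$.

Thus $\sum w_{ijm}\epsilon_{ijm}^2\le9J+CN^{4/3}$. All gaps are at least $2\gamma$, and $w_{ijm}\le Cw_{ij,m+1}$ when $g_{ijm}\le1$. Therefore

$$
S\le C\gamma^{-1}\Delta^2(J+N^{4/3}).
$$

Take $\Delta=c_*\min\{J^{-1/2},N^{-2/3}\}$, with $c_*$ small depending on $\gamma$. Then $|\Delta u_{vm}|\le\gamma/2$, $|\Delta\epsilon_{ijm}|\le1$ and $S\le c_1$. Lemma 1 completes the proof. ∎
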